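# A Nearly Tight Lower Bound on the Smoothed Complexity of Lower-Level Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints in the lower level make a bilevel objective nonsmooth, and the usual remedy is a random perturbation. A randomly perturbed problem is nondegenerate, so one may hope to find a point without descent directions in polynomial time, with no smoothing radius in the guarantee. We show that this hope fails, assuming standard cryptographic hash functions and exponential hardness of local search. The lower bound holds for a linear upper level and a quadratic lower level with condition number at most 3 over the nonnegative orthant. After a random tilt of the lower level, finding a directionally $1/N$-stationary point of an instance of size $N$ cannot be done in time $N^{o(\log N/\log\log N)}$. The exponent is optimal up to the factor $\log\log N$. The proof builds instances in which every stationary point that can be found efficiently has measured the perturbation and cancelled it.

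## 1 Introduction

Lower-level constrained bilevel optimization (LCBO) is the problem

$$
\min_{x\in\mathbb R^{d_1}}F_q(x)=f(x,y_q(x))\quad\text{s.t.}\quad y_q(x)=\arg\min_{y\in\mathcal Y}\ g(x,y)-q^\top y, \tag{1}
$$

where $\mathcal Y\subseteq\mathbb R^{d_2}$ is convex and $g(x,\cdot)$ is strongly convex. We call $q$ the *tilt*. The unperturbed problem has $q=0$. Even for smooth data, $F_q$ has kinks where the active set changes.

Shi, Chang and Gu [1] treat these kinks by randomized smoothing of the projection. They start from the goal of an $\epsilon$-stationary point, relax it by a radius $\delta$ because of black-box lower bounds [2], and then seek a rate that does not depend on $\delta$. Later methods reach Goldstein stationarity at a cost proportional to $1/\delta$ [3, 4]. Recent randomized methods target Clarke stationarity [5] and Bouligand stationarity [6].

A random tilt looks like the way to remove $\delta$. It gives strict complementarity at any fixed $x$ almost surely [4, 7]. Generic complementarity systems also satisfy a constraint qualification that reduces testing for descent directions to linear algebra [8, 9], although the test is co-NP-hard in general [10]. This raises a question in the spirit of smoothed analysis [11]:

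*After one random tilt, can a point with no descent direction of slope $\epsilon$ be found in polynomial time?*

**Table 1.** Results on nonsmooth LCBO.

| Work | Perturbation of the problem | Target | Cost |
|---|---|---|---|
| [1] | Smoothed projection | $\delta$-relaxed hypergradient | Stated as $\tilde O(d_2^2\epsilon^{-4})$ |
| [3] | None | Goldstein | $\tilde O(d_1\delta^{-1}\epsilon^{-3})$ |
| [4] | Average over tilts | Goldstein | $\tilde O(\delta^{-1}\epsilon^{-4})$ |
| Theorem 4.1 | One random tilt | Directional, no radius | Not $N^{o(\log N/\log\log N)}$ |

Our contributions are as follows.

1. We answer the question negatively under Assumptions 2.3 and 2.4. To our knowledge, this is the first superpolynomial smoothed lower bound for well-conditioned LCBO at inverse-polynomial accuracy. Its exponent is nearly optimal.
2. We introduce *self-calibration*. The instance contains many copies of a subproblem, stores estimates of their perturbations, and hashes the estimates to decide which copies to check and which to use. Recursion reduces the effective noise by a quasi-polynomial factor, while all coefficients stay polynomial.

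## 2 Preliminaries

**Notations.** We write $t^\pm=\max(\pm t,0)$ and $[\sigma]_X=\min(1,\sigma/X)$. The norm $\|\cdot\|$ is Euclidean or spectral. A dot denotes a one-sided derivative along a given direction, and its absolute value is called a *speed*.

### 2.1 The Smoothed Problem

**Definition 2.1.** An *instance of size $N$* has $\mathcal Y=\mathbb R_+^{d_2}$, a linear $f$, and

$$g(x,y)=\tfrac12y^\top Qy+y^\top(Ax+\bar b),\qquad \tfrac12I\preceq Q\preceq\tfrac32I,\quad \|A\|\le2 .$$

Its data are rational. Their total bit length, $d_1$, $d_2$, $\|\bar b\|$, $\|\nabla f\|$ and $F_0(0)-\inf F_0$ are all at most $N$.

These instances satisfy the assumptions of [1].

**Definition 2.2.** A point $x$ is *$\epsilon$-stationary* if $F_q'(x;d)\ge-\epsilon\|d\|$ for all $d$. Let $\mathcal D$ be a law for $q$ that depends only on $N$ and $d_2$. An algorithm *solves the $\mathcal D$-smoothed problem* if, given any instance of size $N$ and access to the bits of $q\sim\mathcal D$, it outputs with probability at least $1/2$ a point within $2^{-N}$ of a $1/N$-stationary point of $F_q$.

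For $\epsilon=0$ this is Bouligand stationarity. Every local minimizer satisfies it.

### 2.2 Hardness Assumptions

**Assumption 2.3.** There are keyed families $\mathsf{cr}:\{0,1\}^{2\ell}\to\{0,1\}^\ell$ and $\mathsf{ci}:\{0,1\}^{2\ell^2}\to\{0,1\}^\ell$, with polynomial-time key generation and evaluation, and a constant $\alpha>0$ such that the following holds. Given a random key, no circuit of size $2^{\ell^\alpha}$ can, with probability above $2^{-\ell^\alpha}$,

1. find a collision of $\mathsf{cr}$; or
2. find $s$ with $\mathsf{ci}(s)=\psi(s)$, where $\psi$ is any circuit of size at most $\ell^3$ fixed before the key.

These properties are collision resistance and correlation intractability. Such families follow from subexponential hardness of learning with errors, the second by Peikert and Shiehian [12].

An instance of *local search* [13] consists of circuits $\mathsf{next}:\{0,1\}^k\to\{0,1\}^k$ and $\mathsf{pot}:\{0,1\}^k\to\{0,\dots,2^v-1\}$. A string $s$ is a *sink* if $\mathsf{pot}(\mathsf{next}(s))\ge\mathsf{pot}(s)$.

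**Assumption 2.4.** For circuits of some fixed polynomial size in $v$, no randomized algorithm finds a sink in time $2^{o(v)}$.

The black-box analogue of this assumption is a theorem [14].

### 2.3 Review of Smoothed Lower Bounds

Smoothed hardness is usually proved with a gap: solving *any* nearby instance solves a hard problem [15, 16]. That method cannot work here, because a solver that may choose the tilt succeeds in polynomial time (Proposition 4.2(a)). The proof has to use the fact that the tilt is independent of the instance.

We borrow cut-and-choose checking from cryptography, with the challenge computed by a hash as in Fiat and Shamir [17]. Hashing has been used to build hard total search problems in [18]. Passing a state between two registers comes from PLS-completeness proofs [19].

## 3 Proposed Construction

We build ReLU networks $\mathcal N_0,\dots,\mathcal N_J$ that tolerate larger and larger errors in their biases. The last one is then written as an instance of (1). All proofs are in the appendices.

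Fix a local search instance with large $v$. For a sufficiently large constant $C_0$, set

$$m=\lceil C_0\sqrt{v\log v}\rceil,\quad M=2^m,\quad J=7\lceil v/m\rceil,\quad \ell=\lceil m^{3/\alpha}\rceil .$$

Then $20^J\le M$. Put

$$\Theta=M^{14},\quad h=\Theta^{-8}/8,\quad \gamma=h/M^3,\quad P=M^3,\quad \omega=1/(4M).$$

Let $\kappa$, and then $\Lambda$, be sufficiently large absolute powers of $M$, and let $K=4\Lambda$. Step $j$ uses the scales

$$B_j=\Theta^jB_0,\qquad S_j=B_j/M^{10},\qquad r_j=B_j/(20^j\kappa).$$

They measure biases, signals and tolerated errors, respectively. The factor $B_0$ is chosen last. Within step $j$ we write $S=S_j$.

### 3.1 Networks with Bias Errors

A *network* has real *sources* $z_k$ and *units* $1,\dots,n$ with real states $a_i$. Its *signals* are $z_k^+$, $z_k^-$ and $a_i^+$. Unit $i$ has a bias $b_i\ge0$, an error $e_i$, and weights $w_{i\sigma}\ge0$ on signals $\sigma$ of sources and earlier units. Its residual and the energy of the network are

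$$\pi_i=a_i-\Big(b_i+e_i-\sum_\sigma w_{i\sigma}\sigma\Big),\qquad \Phi(z,a)=a_n^++\omega\|z\|_1+K\|\pi\|_1 . \tag{2}$$

A unit is *exact* if $\pi_i=0$ and *off* if $a_i<0$. The *output* is $a_n^+$. Some sources form a fixed *parameter*, and the others are *free*.

A direction in $(z,a)$ is an *improving move* of $\mathcal N_j$ if it fixes the parameter, has $\|\dot z\|_1\le1$ and $\|\dot\pi\|_1\le2$, moves every signal at speed at most $3^j\Lambda$, and has $\dot\Phi\le-\omega$. A state with no improving move is *stuck*.

The network $\mathcal N_j$ will have three properties.

- It has at most $M$ units and sources, and its weights are at most $M^{O(1)}$.
- Each unit has a *grade* $k\in[j-8,j]$ with $b_i\le B_k$. Errors are *admissible* if $|e_i|\le r_k$ for every unit.
- Units have colors $1,\dots,6$, and adjacent units have different colors. A unit reads at most one source signal. Units reading some $z^+$ have color 1, units reading some $z^-$ have color 2, and the others have colors 3–6.

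A *register* of range $X$ is a tuple of sources, read as the numbers $u=[z^+]_X$. It is *valid* if each $u$ is within $1/20$ of 0 or 1, and it then *stores* the rounded string. We use

$$\operatorname{bit}(u)=\min(1,(6u-\tfrac52)^+),\quad \operatorname{inv}=\sum\min(u,1-u),\quad \operatorname{inv}'=\sum\big(\min(u,1-u)-\tfrac1{10}\big)^+ .$$

### 3.2 Programs

We describe groups of units by straight-line *programs*. A program has inputs $[\sigma]_X$, two-argument affine gates, and min and max gates. It can emit a *control* signal $St^+$ from a gate $t$.

Our programs have values at most $M^5$ in absolute value and coefficients at most $M^3$. A control followed by an input gives the amplifier $\min(1,t^+/\gamma)$. Boolean circuits use min, max and $1-t$, so their depth causes no amplification. Apart from such 1-Lipschitz parts, each path in our programs meets a bounded number of sums, scalings and amplifiers.

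**Lemma 3.1.** *Each gate can be realized by $O(1)$ units with at most two predecessors and biases at most $B_j$, so that the following holds.*

*(a) In any state, suppose that the incoming signals and the residuals have speed at most 1. Then the signals of the program have speed at most $M^{O(1)}$.*

*(b) Suppose that the units are exact and $|e_i|\le r_j$. Then they evaluate the program with constants, depending only on the errors, added to the arguments and results of its gates. Every gate is within $\gamma$ of its error-free value on the same incoming signals.*

The output of each network is $S$ times a minimum of expressions, called *branches*, plus a constant. A branch that attains the computed minimum is *active*.

### 3.3 Switching a Copy On and Off

Step $j$ takes one or more copies of $\mathcal N_{j-1}$, which share its parameter. Let $n$ be the number of units in a copy. The step also specifies a set $I$ of pairwise nonadjacent units, possibly empty.

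Each copy $c$ gets a new source $t_c$, its *clock*. Put $u_c=[t_c^+]_S$ and $\tau_c=(n+2)u_c$. Unit $i$ of the copy receives one control.

- If $i\notin I$, it comes from $\min\{1,\ 2(i+1-\tau_c)-\frac12\}$ and has weight $3B_{j-1}/S$.
- If $i\in I$, it comes from $\min\{\operatorname{val}_{c,i},\ 2(\tau_c-i)-\frac12\}$ and has weight $4r_j/S$. The number $\operatorname{val}_{c,i}\le1$ is defined in Section 3.4. The bias of $i$ is raised by $2r_j$, and its grade becomes $j$.

A copy is *idle* if $\tau_c\le1/2$ and *running* if $\tau_c\ge n+1$. In between, the clock switches the units one at a time, which keeps all speeds polynomial. A running copy has the residuals of $\mathcal N_{j-1}$ for certain *effective errors*.

The units that compute the controls form the *front*. The other new units form the *back*. All new units have grade $j$. With $o_c=[a_{c,n}^+]_S$, the back computes

$$R_c=\frac{1-u_c}{M}+\min\Big\{\frac1M,\ o_c+P(1-u_c)\Big\}\in\Big[0,\frac2M\Big].$$

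Call a free source *movable* if moving it either way at unit speed, with all residuals fixed, moves every signal at speed at most $\Lambda$.

**Lemma 3.2.** *Consider a stuck state of $\mathcal N_j$ with admissible errors.*

*(a) All new units are exact. In an idle copy, all units are exact and those outside $I$ are off.*

*(b) Every clock is movable. If all copies are idle, every free source is movable.*

*(c) Suppose an active branch depends on a movable source $z$ only through a summand $\beta\,|[z^\pm]_X-t|$, where $\beta\ge1/(2M)$, $X\le S$, and $t\in[0,1]$ does not move with $z$. Then $|[z^\pm]_X-t|\le10\gamma$.*

*(d) Suppose an active branch depends on copy $c$ and its clock only through a summand $R_c$, and the effective errors of the copy are admissible. Then the copy is running, and it is stuck as a state of $\mathcal N_{j-1}$.*

### 3.4 Calibration Step

Steps $j\equiv2,\dots,7\pmod 7$ calibrate colors $1,\dots,6$, respectively. Let $I$ consist of the units of that color that do not read the parameter. Take $2\ell$ copies, arranged in $\ell$ pairs.

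**Measuring.** Let $\bar z=z^+$ if the color is 2, and $\bar z=z^-$ otherwise. A copy is *parked* if $[\bar z]_S\ge1/2$ for all its free sources. In an exact, idle and parked copy, every signal entering a unit $i\in I$ is exactly zero. Hence $a_i=b_i+2r_j+e_i$, where $b_i$ is the old bias.

Let $k$ be the old grade of $i$, and put $G_i=B_j/(2B_k)$. Add to the back a *probe* unit with bias $G_i(b_i+4r_j)$. It has weight $G_i$ on $a_i^+$ and weight $2M^{10}$ on the control $S(\tau_c-1)^+$. The latter turns it off in a running copy. Define the reading $\rho_{c,i}=1-[\text{probe signal}]_{4G_ir_j}$.

In an exact, idle and parked copy, with probe error $e'$, the reading is the number $\rho^*_{c,i}$ given by

$$4r_j\rho^*_{c,i}=2r_j+e_i-e'/G_i,\qquad |e'/G_i|\le r_k/10 . \tag{3}$$

Draw a shift $\zeta$ uniformly from the multiples of $\gamma$ in $[0,h)$. It is *good* if every $\rho^*_{c,i}+\zeta$ is at distance at least $\gamma$ from $h\mathbb Z$. The *true string* of copy $c$ lists the binary digits of $\lfloor(\rho^*_{c,i}+\zeta)/h\rfloor$ for all $i\in I$.

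The back extracts digits from the current readings by folding:

$$v_0=\rho_{c,i}+\zeta,\qquad v_l=|v_{l-1}-2^{-l}|\quad(1\le l\le\log_2(1/h)).$$

If $v_0\in(0,1)$ is $\gamma$-far from the grid, the numbers $\min(1,(v_{l-1}-2^{-l})^+/\gamma)$ form a Gray code of its cell. A Boolean circuit converts this code to binary.

**Storing.** Add registers $\mu_{c,i}$ of range $S$, called the *memory*. Let $\operatorname{val}_{c,i}$ be $h$ times the number with binary digits $\operatorname{bit}(\mu_{c,i})$, minus $\zeta$.

**Choosing.** Compress the memory bits of each copy to an $\ell$-bit digest by iterating $\mathsf{cr}$. Apply $\mathsf{ci}$ to the $2\ell$ digests. Its output selects one *used* copy in each pair, and the other copy is *checked*. Let $\chi_c$ be the indicator that $c$ is used.

**Branches.** Define

$$D_1^c=u_c,\qquad D_2^c=\sum_{z\text{ free in }c}(1-[\bar z]_S),\qquad D_3^c=\|\text{memory of }c-\text{digits of its readings}\|_1,$$

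and $D_l=\sum_cD_l^c\le M$. The four branches are

$$
\begin{aligned}
H_1&=3+D_1/(2M),\\
H_2&=2+PD_1+D_2/(2M),\\
H_3&=1+P(D_1+D_2)+D_3/(2M),\\
H_4&=P\operatorname{inv}(\mu)+\sum_c\min\big\{R_c+P(1-\chi_c),\ P(D_1^c+D_2^c+D_3^c+\chi_c)\big\}.
\end{aligned}
$$

In turn, they idle the copies, park them, record the readings, and run the used copies.

**Lemma 3.3.** *Let the errors be admissible, the shift good, and the state stuck. Then the memory is valid, and every checked copy stores its true string. Every used copy that stores its true string is stuck as a state of $\mathcal N_{j-1}$. Its effective errors are admissible and are determined by the errors of $\mathcal N_j$ and the shift.*

Parking is what keeps the weights polynomial. The inputs of a measured unit are exactly zero, so its probe does not have to subtract them. The weights of successive steps therefore never multiply.

### 3.5 Iteration Step

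Each network has a parameter register and some *result* registers. The network $\mathcal N_0$ has a parameter and one free result register, both of range $S_0$. Its only branch is the $\ell_1$-distance from the result to a target. If the parameter has bits $s$, the target is $s$ when $s$ is a sink and $\mathsf{next}(s)$ otherwise. Put $T_0=1$.

A calibration step keeps the parameter, collects the results of all copies, and sets $T_j=T_{j-1}$.

Steps $j\equiv1\pmod7$ use one copy, with $I=\emptyset$, and set $T_j=MT_{j-1}$. The old parameter $p_0$ becomes free and is the only new result. A new parameter $p$ of range $S$ is added. If $p$ has bits $s_0$, define $\operatorname{ht}(s)=0$ for sinks $s$. For other $s$, let $\operatorname{ht}(s)$ be

$$M-\big\lfloor(\mathsf{pot}(s_0)-\mathsf{pot}(s))/T_{j-1}\big\rfloor\quad\text{clipped to }[0,M+1].$$

A Boolean circuit evaluates this on the bits of a register. Let $\varrho$ range over $p$ and the results of the copy. The branches are

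$$
\begin{aligned}
H_{\varrho,1}&=4\operatorname{ht}(\varrho)+P\operatorname{inv}'(\varrho)+2+u_c/2,\\
H_{\varrho,2}&=4\operatorname{ht}(\varrho)+P\operatorname{inv}'(\varrho)+1+Pu_c+\|p_0-\operatorname{bit}(\varrho)\|_1/(2M),\\
H_0&=4\operatorname{ht}(p_0)+P\operatorname{inv}(p_0)+R_c .
\end{aligned}
$$

The nested copies in $\mathcal N_j$ form a tree. Given the errors at the root, assign to each child the effective errors it has when it runs and stores its true string. This defines errors and true strings throughout the tree, independently of the state.

Call a state *forged* if, at some calibration node, the memory is valid, all checked copies store their true strings, and no used copy does.

**Lemma 3.4.** *Let the errors be admissible and the shifts good at all nodes. Let the parameter be valid and store $s_0$. In every stuck state that is not forged, some valid result register stores a sink or a string $s$ with $\mathsf{pot}(s)\le\mathsf{pot}(s_0)-T_j$.*

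### 3.6 From Networks to Bilevel Problems

Fix the parameter of $\mathcal N_J$ at zero.

**Lemma 3.5.** *For a suitable $B_0$, one can construct in time $M^{O(1)}$ an instance of size $N=M^{O(1)}$ with the following property. Each $q$ with $\|q\|\le1$ determines admissible errors, which do not depend on the keys or shifts. It also determines an efficiently computable 2-Lipschitz map from $x$ to states of $\mathcal N_J$. This map sends $1/N$-stationary points of $F_q$ to stuck states.*

## 4 Complexity Analysis

**Theorem 4.1.** *Suppose Assumptions 2.3 and 2.4 hold. Let $\mathcal D$ be any law as in Definition 2.2 with $\Pr(\|q\|\le1)\ge3/4$. No randomized algorithm solves the $\mathcal D$-smoothed problem in time $N^{o(\log N/\log\log N)}$.*

This covers the uniform law on the unit ball and the Gaussian law with covariance $I/(4N)$. The next statement is included only to show how sharp the theorem is, and we claim no priority for it.

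**Proposition 4.2.** *Consider an instance of size $N$, and count arithmetic operations and square roots.*

*(a) For $0<\sigma\le1$, one can find a tilt $\|q\|\le2\sigma$ and a $1/N$-stationary point of $F_q$ in $N^{O(1)}/\sigma$ operations.*

*(b) If $q$ is uniform on the unit ball, one can find a $1/N$-stationary point of $F_q$ in $N^{O(\log N)}$ operations, with probability $1-o(1)$.*

**Remark 4.3.** Under the two assumptions, the smoothed complexity is quasi-polynomial, and its exponent is determined up to a factor $\log\log N$. Goldstein points of the same instances can be found in polynomial time for $\delta=\epsilon=1/N$ [3]. Replacing that guarantee by the absence of descent directions therefore has a superpolynomial cost, even after a random perturbation.

## 5 Conclusion

A random tilt removes the degeneracy of LCBO, but it does not make stationary points computable in polynomial time. An instance can force the solver to measure the perturbation and cancel it.

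Our lower bound is conditional and concerns directional stationarity. It does not cover Clarke stationarity or the relaxed notion of [1], which can also hold at ties between branches. Their smoothed complexity and the $\log\log N$ gap are left open.

## References

1. W. Shi, Y. Chang, B. Gu. Double momentum method for lower-level constrained bilevel optimization. ICML, 2024.
2. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
3. G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771.
4. P. Khanduri, I. Tsaknakis, Y. Zhang, S. Liu, M. Hong. A doubly stochastically perturbed algorithm for linearly constrained bilevel optimization. arXiv:2504.04545.
5. Z. Yang, R. Jiang, M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051.
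6. Z. Hu, X. Liu, S. Zeng, J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888.
7. X. Jiang, C. He, M. Hong, S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.
8. H. Scheel, S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res., 2000.
9. S. Scholtes, M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res., 2001.
10. L. Tian, A. M.-C. So. Testing stationarity concepts for ReLU networks: hardness, regularity, and robust algorithms. arXiv:2302.12261.
11. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.
12. C. Peikert, S. Shiehian. Noninteractive zero knowledge for NP from (plain) learning with errors. CRYPTO, 2019.
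13. D. Johnson, C. Papadimitriou, M. Yannakakis. How easy is local search? J. Comput. Syst. Sci., 1988.
14. D. Aldous. Minimization algorithms and random walk on the d-cube. Ann. Probab., 1983.
15. X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. J. ACM, 2009.
16. M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
17. A. Fiat, A. Shamir. How to prove yourself. CRYPTO, 1986.
18. A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, G. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. STOC, 2019.
19. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. SIAM J. Comput., 1991.

# Appendix

## A Proof of Lemma 3.1

Let $C=M^6$, and represent a value $t$ by the signal $S(C+t)$.

For $\beta,\beta'\ge0$, the gate $-\beta t-\beta't'+\beta''$ is one unit with weights $\beta,\beta'$ and bias $S(C+\beta C+\beta'C+\beta'')$. Other signs use extra negations. An input is the unit $(S-S\sigma/X)^+$, followed by a unit with bias $S(C+1)$ and weight 1. A control is a unit with bias $CS$ that reads the signal of $-t$.

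For a maximum of two signals $\sigma,\sigma'$, use

$$\sigma_1=(2CS-\sigma')^+,\qquad\sigma_2=(2CS-\sigma_1-\sigma)^+,\qquad\sigma_3=(2CS-\sigma-\sigma_2)^+ .$$

Then $\sigma_3$ represents the negated maximum. With residuals fixed, $\dot\sigma+\dot\sigma_2$ equals $\dot\sigma$ or $-\dot\sigma_1$, whichever units are off. So the result is no faster than the faster argument, and $\sigma_2$ is at most twice as fast. Minima follow by negation.

Thus in every state each gate obeys its usual Lipschitz bound. The restriction on paths gives (a).

An error acts as a constant added at one unit. Its effect on later gates is at most $M^{O(1)}r_j/S$. This exponent does not depend on $\kappa$, because errors enter after the weights on incoming signals. For large $\kappa$ the total effect is below $\gamma$. By induction, all signals that represent values stay positive, so only the intended kinks occur. This gives (b). ∎

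## B Proof of Lemma 3.2

Unless stated otherwise, a move keeps all unmentioned sources and residuals fixed. Equation (2) then determines $\dot a$ recursively. The polynomial speed bounds below are uniform in $j$ and independent of $K$. We choose $\Lambda$ larger than all of them.

**(a)** If a unit of the back is not exact, move its residual toward zero at unit speed. Only the back moves, so $\dot\Phi\le\Lambda-K$. This is an improving move.

If a unit of the front is not exact, do the same while holding the states of the copies fixed. Controls move at speed at most $10M$, and their weights on the copies are at most $3M^{-4}$. So the residuals of the copies have total speed below $1/2$. Then $\dot\Phi\le\Lambda-K/2$, which is again improving. Hence all new units are exact.

Fix a copy and put $i_0=\min(n,\lfloor\tau_c\rfloor)$. An exact unit $k>i_0$ outside $I$ is off, because its control subtracts at least $3B_{j-1}(1-\gamma)$.

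Suppose the last inexact unit $i$ of the copy has $i\ge i_0$, and move its residual toward zero. Later units outside $I$ stay off. Since $I$ has no adjacent units, only $i$ and its successors in $I$ change their signals within the copy. All speeds are polynomial, so the move is improving. Thus every unit $i\ge i_0$ is exact. For an idle copy $i_0=0$, which proves (a).

**(b)** When the clock moves, only the control of unit $i_0$ can change among the controls entering the copy. The preceding speed bound applies.

Now let all copies be idle. The controls are locally constant, and units outside $I$ are off. Moving any other source therefore changes only signals of $I$ and of new units, at polynomial speed.

**(c)** Along a move that keeps the new units exact, the derivative of the output is at most $S$ times that of any active branch. By symmetry consider $u=[z^+]_X$.

If $u>t+10\gamma$, decrease $z$. The branch does not increase and $|z|$ decreases, so $\dot\Phi\le-\omega$.

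If $u<t-10\gamma$, increase $z$. For $z<0$, the branch is constant and $|z|$ decreases. For $z\ge0$, we get $\dot\Phi\le-\beta+\omega\le-\omega$. Each case contradicts that the state is stuck.

**(d)** Choose an entry that attains the minimum in $R_c$. If it is the second, then $1-u_c\le2/(MP)$, so the copy is running and $o_c$ does not move with the clock. With either entry, the argument of (c) applies to $1-u_c$ and gives $1-u_c\le10\gamma$. So the copy is running.

Its output unit is exact, since $n\ge i_0$. Its effective errors are admissible, so $o_c\le2B_{j-1}/S=2M^{-4}$. Hence the second entry attains the minimum.

Suppose the copy had an improving move as a state of $\mathcal N_{j-1}$. Perform it while keeping the new units exact. The controls are constant and the probes of this copy stay off. The derivative of the new output is at most that of the copy's output, so $\dot\Phi\le-\omega$.

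The input $o_c$ is used once, and passes only through minima and sums with coefficient one. The sources contribute polynomial speeds. So all speeds are at most $2\cdot3^{j-1}\Lambda+\Lambda\le3^j\Lambda$. This is an improving move of $\mathcal N_j$, a contradiction. ∎

## C Proof of Lemma 3.3

An active branch is within $O(\gamma)$ of the smallest branch, and $H_1\le3.5$. Note also that $PM\gamma=o(1)$.

Suppose $H_1$ is active. Lemma 3.2(c) gives $D_1\le10M\gamma$. Then $H_2\le2.5+o(1)$, a contradiction.

Suppose $H_2$ is active. Then $D_1\le2/P$, so all copies are idle. Lemma 3.2(c) gives $D_2\le10M\gamma$. Then $H_3\le H_2-1/2+o(1)$, a contradiction.

Suppose $H_3$ is active. Then all copies are idle and parked. Since the shift is good, the digits of the readings form the true strings. Lemma 3.2(c) puts the memory within $10\gamma$ of them. Hence the $\chi_c$ are Boolean, and

$$H_4\le2\ell/M+P(D_1+D_2)+o(1)<H_3-1/2,$$

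a contradiction.

So $H_4$ is active, and $H_4<4$. This makes the memory valid and the $\chi_c$ Boolean. A checked copy has $D_1^c+D_2^c+D_3^c\le4/P$. It is therefore idle and parked, and it stores its true string.

Let a used copy store its true string. Its bit gates are saturated. By Lemma 3.1(b), its controls when running are constants determined by the errors and the shift. For $i\in I$ of old grade $k$, the control subtracts $4r_j(\rho^*_{c,i}+\iota)$ with $|\iota|\le h+\gamma$. By (3) and $r_j\le\Theta^8r_k$, the effective error has absolute value at most

$$r_k/10+4r_j(h+\gamma)\le r_k .$$

The other errors are unchanged, so the effective errors are admissible. The summand of $H_4$ for this copy is locally $R_c$. Lemma 3.2(d) finishes the proof. ∎

## D Proof of Lemma 3.4

We use induction on $j$. For $\mathcal N_0$, the arguments of Lemma 3.2(a) and (c) show that the result stores the target.

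In a calibration step, Lemma 3.3 and the absence of forgery give a used copy that stores its true string. That copy is stuck, with the errors assigned to it in the tree. The induction hypothesis applies.

Consider an iteration step. Since $p$ is valid and $\operatorname{ht}(p)\le M$, the smallest branch is at most $4M+2.5$.

If $H_{\varrho,1}$ is active, then $u_c\le10\gamma$. Hence $H_{\varrho,2}\le H_{\varrho,1}-1/2+o(1)$, a contradiction.

If $H_{\varrho,2}$ is active, the bits of $\varrho$ are saturated and the copy is idle. Lemma 3.2(c) puts $p_0$ within $10\gamma$ of those bits. Hence $H_0\le4\operatorname{ht}(\varrho)+o(1)$, a contradiction.

So $H_0$ is active. Then $p_0$ is valid and $\operatorname{ht}(p_0)\le M$. By Lemma 3.2(d), the copy is stuck. By induction, one of its results $\varrho$ is valid and stores a sink or improves the potential of $p_0$ by $T_{j-1}$.

If $\operatorname{ht}(p_0)\ge1$, then $\operatorname{ht}(\varrho)\le\operatorname{ht}(p_0)-1$. This gives $H_{\varrho,1}\le H_0-1.5$, which is impossible. Therefore $\operatorname{ht}(p_0)=0$, as claimed. ∎

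## E Proof of Lemma 3.5

We first check the three properties in Section 3.1.

**Size.** The memory has $O(m)$ bits per measured unit, and iterating $\mathsf{cr}$ costs $\operatorname{poly}(\ell)$ gates per bit. Each step thus multiplies the size by at most $v^{O(1)}$, with an exponent independent of $C_0$. The final size is $v^{O(v/m)}\le2^m$ for large $C_0$. Each weight is $M^{O(1)}$ by its formula, since $20^J\le M$ and a register is read with a range at most 14 steps old.

**Grades.** Each unit is calibrated at least once every seven steps. The exception is a unit that reads the parameter, which waits eight steps for its first calibration. The bias bounds follow from $B_j/B_{j-1}=\Theta$ and the choice of $\kappa$.

**Colors.** A new unit that reads a source has no other predecessor, and gets color 1 or 2. Color the remaining new units in order. Each has at most two predecessors and at most one old successor, so one of the colors 3–6 is available.

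Keys and shifts enter only through biases. The weights depend neither on them nor on $B_0$.

**Embedding.** With $\xi=(z,a)$, write $\pi=E_+\xi^++E_-\xi^--b-e$. Add a dummy vector $\xi'$ of the same dimension, and put

$$U=\theta\,[E_+\ \ E_-],\qquad V=\theta\,[E_-\ \ E_+],\qquad W=U+V .$$

Choose $\theta=M^{-O(1)}$ so that $\|U\|,\|V\|\le1/10$. The dummy columns make $VU^\top$ symmetric. Define $g$, with $y=(y_1,y_2)$, through $\lambda=\nabla_yg-q$:

$$
\begin{aligned}
\lambda_1&=y_1-W^\top y_2-x-q_1,\\
\lambda_2&=-Wy_1+(I+VW^\top)y_2+Vx+\theta b-q_2 .
\end{aligned}
$$

The matrix $Q$ is symmetric, $\|Q-I\|\le1/2$, and $\|A\|\le2$. The lower-level solution satisfies $0\le y\perp\lambda\ge0$.

Set $(\xi,\xi')=y_1-\lambda_1$ and $\hat\pi=(y_2-\lambda_2)/\theta$. Eliminating $x$ gives

$$\hat\pi=\pi(\xi)+E_-\xi'^++E_+\xi'^-,\qquad\text{with } e=-(q_2+Vq_1)/\theta .$$

Choose $B_0$ so that $r_{J-8}=2/\theta$. Then $e$ is admissible whenever $\|q\|\le1$, and $B_J\le M^{O(1)}$.

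We have $x=(\xi,\xi')-\theta W^\top\hat\pi^+-q_1$. The middle term is a $1/2$-Lipschitz function of $(\xi,\xi')$. So $x\mapsto(\xi,\xi')$ is a piecewise affine bijection, both it and its inverse are 2-Lipschitz, and fixed-point iteration computes it.

Let $K'=M^{O(1)}$ exceed $1+K$ times the largest $\ell_1$-norm of a column of $E_\pm$. The function

$$a_n^++\omega\|z\|_1+K\|\hat\pi\|_1+K'\|\xi'\|_1$$

is linear in $(y,\lambda)$. Hence it equals a linear function $f(x,y)$ plus a constant that depends on $q$. It is nonnegative, so the initial gap is $M^{O(1)}$.

If $\xi'\ne0$, shrinking a nonzero coordinate gives slope at most $-1$. If $\xi'=0$, the function equals $\Phi$. An improving move then has slope at most $-\omega$ and, by (2), norm at most $M^{O(1)}$. In both cases $x$ is not $1/N$-stationary, once $N$ is a large enough absolute power of $M$. ∎

## F Proof of Theorem 4.1

Suppose such an algorithm exists. Given a local search instance, draw the keys and shifts, build the instance of Lemma 3.5, and run the algorithm. The law of $q$ does not depend on the keys or shifts. Condition on any $q$ with $\|q\|\le1$.

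**Shifts.** The errors at a node depend only on $q$ and the shifts of its ancestors. Each reading violates goodness with probability at most $2\gamma/h=2M^{-3}$. There are at most $M$ probes, so all shifts are good with probability $1-o(1)$.

**Forgery.** Fix the shifts and a calibration node. The biases cancel in (3), so the true strings at this node are independent of both keys. Fix the key of $\mathsf{cr}$. Define $\psi$ on lists of $2\ell$ digests as follows. For each pair, it selects the first copy if that copy's digest differs from the digest of its true string. Otherwise it selects the second copy. This circuit has size $O(\ell^2)$ and is independent of the key of $\mathsf{ci}$.

Suppose a state is forged at this node. If some used copy has the digest of its true string, we obtain a collision of $\mathsf{cr}$. Otherwise the used copy is the only one in its pair with a wrong digest. Then $\mathsf{ci}$ and $\psi$ agree on the list of digests.

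The output of the algorithm determines all valid registers of a nearby stationary point by rounding, since $2^{-N}\ll S_0$. With $q$ and the true strings hard-wired, the whole procedure is a circuit of size $2^{O(m^2)}\le2^{\ell^\alpha}$. Assumption 2.3 and a union bound over at most $M$ nodes show that forgery has probability $o(1)$.

**Decoding.** We have $T_J\ge2^v$, so the potential cannot drop by $T_J$. By Lemmas 3.4 and 3.5, a successful run with good shifts and no forgery yields a result register that stores a sink. Testing all result registers finds one with probability at least $1/4-o(1)$.

If $\mathcal D$ cannot be sampled efficiently, fix the best $q$ for the given $N$ and $d_2$ as follows. Pad the local search circuits into a universal circuit, so that they too enter only through biases and $N,d_2$ depend only on $v$. By Hoeffding's inequality and a union bound over the $2^{\operatorname{poly}(v)}$ instances, some list of $\operatorname{poly}(v)$ tilts preserves a success probability of $1/5$ on all of them. The reduction then takes this list as advice, and Assumption 2.4 is read in its non-uniform form. The uniform and Gaussian laws need no advice.

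Finally, $\log N=\Theta(\sqrt{v\log v})$, so $N^{o(\log N/\log\log N)}=2^{o(v)}$. This contradicts Assumption 2.4. ∎

## G Proof of Proposition 4.2

The notation of this appendix is separate from that of Section 3, and $N$ is large. Let $\Omega=\{w=(x,y,\lambda):0\le y\perp\lambda\ge0\}$. Put $Cw=Ax+Qy-\lambda$ and $q(w)=Cw+\bar b$, so that $\|C\|\le3$. Each $w\in\Omega$ solves the lower level for the tilt $q(w)$. Define

$$\Psi(w;q)=f(x,y)+6N\sqrt{\|q(w)-q\|^2+\sigma^2},\qquad\eta=\frac{\sigma}{108N},\qquad\epsilon_0=\frac1{9N}.$$

A step computes a projection $\hat w$ of $w-\eta\nabla\Psi$ onto $\Omega$, and accepts it if $\|\hat w-w\|>\eta\epsilon_0$. An accepted step lowers $\Psi$ by at least $\epsilon_0\|\hat w-w\|/4$. Since $y_q$ is 2-Lipschitz in $q$, we have $\Psi\ge F_q(x)$. So for $\|q\|\le2$, the initial gap at $w=0$ is $O(N^2)$.

**Rejected steps.** Write $\nabla\Psi=\nabla f+C^\top u$. The vector $\nu=\nabla\Psi+(\hat w-w)/\eta$ is within $\epsilon_0$ of $\nabla\Psi$. It vanishes on $x$ and on the positive coordinates of $\hat w$, and it is nonnegative on pairs with $\hat y_i=\hat\lambda_i=0$.

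Thus $\nu_y^\top\nu_\lambda\ge0$, which gives

$$\tfrac12\|u\|^2\le\tfrac32\|u\|+(N+1)(\|u\|+1).$$

Hence $\|u\|\le3N$, and so $\|q(\hat w)-q\|\le2\sigma$.

Let $w'\in\Omega$ have the same support in $(y,\lambda)$ as $\hat w$. Along lower-level solutions leaving $w'$ with its tilt fixed, we have $C\dot w=0$, $\nu^\top\dot w\ge0$ and $\|\dot w\|\le9\|\dot x\|$. So $w'$ gives a $1/N$-stationary point for the tilt $q(w')$.

Running with $q=0$ until the first rejection proves (a).

**A halving estimate.** Put $R=N^{10}$ and $\vartheta=N^{-4}$. Let $T_r(w)$ consist of the $x$-coordinates and the other coordinates that exceed $r$. Let $k(w,r)$ count the eigenvalues of $C_TC_T^\top$ below $r^2$, where $T=T_r(w)$.

Fix $a\in\Omega$ and $r\le1/R$. Let $q'$ be uniform on a fixed ball of radius $\vartheta r$. We claim that, with probability $1-O(1/N)$, every $w\in\Omega$ with $\|w-a\|\le r/4$ and $\|q(w)-q'\|\le r/R$ satisfies

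$$k(w,r/R)\le k(w,r)/2 . \tag{4}$$

Put $T=T_{r/2}(a)$ and $T'=T_{r/R}(w)$, so that $T_r(w)\subseteq T\subseteq T'$. Let the columns of $U$ be orthonormal eigenvectors of $C_TC_T^\top$ for its $k\le k(w,r)$ eigenvalues below $r^2$. The case $k=0$ is immediate.

The vector $\phi=U^\top(q'-\bar b-C_Ta_T)$ is within $Nr/R$ of $U^\top C_{T'\setminus T}w_{T'\setminus T}$. A basic nonnegative solution of least $\ell_1$-norm rewrites the latter as $U^\top C_Ds$. Here $D\subseteq T'\setminus T$, $|D|\le k$ and $\|s\|_1\le Nr$.

Call $D$ *thin* if $U^\top C_DC_D^\top U$ has at least $l=\lfloor k/2\rfloor+1$ eigenvalues below $(N/R)^2$. In that case a fixed $l$-dimensional projection of $\phi$ has norm at most $2N^2r/R$. This has probability at most $(2N^3/(\vartheta R))^l$. There are at most $(3N)^{2l}$ sets $D$, so a thin set occurs with probability $O(1/N)$.

Otherwise there is a subspace of $\operatorname{range}U$, of codimension at most $k/2$, on which $\|C_D^\top u'\|\ge(N/R)\|u'\|$. Take $u=u'+u''$ with $u'$ in it and $u''\perp\operatorname{range}U$. Put $t=\|C_{T'}^\top u\|$. Then $\|u''\|\le t/r$ and $(N/R)\|u'\|\le t+3t/r$. Hence $t\ge(r/R)\|u\|$, which proves (4).

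**The algorithm for (b).** Put $J=\lfloor\log_2N\rfloor+1$, $r_j=R^{-j}$, $\sigma=R^{-2J-3}$ and $L=R/\sigma$. For each $1\le j\le J$, divide the times $0,\dots,L-1$ into blocks of length $\vartheta r_jL$. Give each block an independent vector, uniform on the ball of radius $\vartheta r_j$. Let $n_t$ be the sum of the vectors of the $J$ blocks containing $t$.

Draw a uniform time $\tau$. Starting from $w=0$, take one step at each $t\le\tau$ with the tilt $q+n_t-n_\tau$.

Up to total variation $o(1)$, we may treat $q-n_\tau$ as uniform on the unit ball and independent of $\tau$ and the block vectors. Extend the run to all $L$ times. The tilts have total variation at most $2J$, so the iterates have total path length $O(N^3)$.

By Markov's inequality, with probability $1-o(1)$ step $\tau$ is rejected, and for every $j$ the path within the level-$j$ block of $\tau$ has length at most $r_j/8$. The iterate at the start of that block is independent of the block's vector. So (4) holds for $\hat w$ at all the scales $r_1,\dots,r_J$, with probability $1-o(1)$.

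Since $d_2<2^J$, we get $k(\hat w,r_{J+1})=0$. A least-norm correction on the coordinates $T_{r_{J+1}}(\hat w)$ now produces $w'$ with $q(w')=q$. The correction has norm at most $2\sigma/r_{J+1}<r_{J+1}$, so the support is unchanged. Thus $w'$ gives a $1/N$-stationary point of $F_q$. ∎
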